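# One Capped Experiment Is Minimax up to Constants for Every Class of Runtime Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm's runtimes are often measured once and then scored in many ways. Graham, Leyton-Brown and Roughgarden bounded the time needed to estimate one known expected utility using one captime. We determine how far this result can be improved. For every bounded class of utility functions, we characterize the smallest worst-case error with which all of its scores can be estimated within a time budget, up to an absolute constant factor. The lower bound applies to fully adaptive procedures that know the class. It is attained by a single two-round experiment that knows only the budget and the confidence level. Thus, not knowing the utility function costs only a constant factor in worst-case error. Fixing the captimes in advance, or not knowing the confidence level, makes this factor unbounded. We also find the order of the extra error incurred by covering all utility functions at once. We assume independent runs lasting at least one time unit, a failure probability $\delta\le 1/20$, and a budget of at least $\ln(1/\delta)$.

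## 1 Introduction

Suppose that we have a fixed amount of processor time in which to benchmark a solver. We will publish the measurements, and readers will score the solver according to their own preferences. How should we choose our captimes? It seems that any choice must favour some readers over others.

**Example 1.1 (Motivation).** Our budget is $B$ seconds. A reader with a deadline of $t$ seconds wants to know the probability of meeting it. Given the whole budget, she would do $B/t$ runs at captime $t$ and obtain an error of order $\sqrt{t/B}$. A reader with deadline $100t$ would want far longer runs, and one with deadline $t/100$ would want far more of them. Dividing the budget evenly among the captimes $1,2,4,\ldots$ gives each reader's preferred experiment only about a $1/\log B$ share.

We show that all of these readers can have the accuracy they wanted, up to a constant factor. A solver's probabilities of finishing at different time scales sum to at most one, so it cannot be hard to measure at every scale. A pilot experiment can find the scales that need attention.

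Our starting point is the work of Graham et al. (2023a), who argue from axioms that algorithms should be scored by the expectation of a decreasing utility function $u$. Their Theorem 4.1 places the worst-case time to estimate a score to within $\epsilon$ between $m\,u^{-1}(2\epsilon)$ and $m\,u^{-1}(\epsilon/2)$, where $m=\Theta(\epsilon^{-2}\ln(1/\delta))$. Their lower bound concerns sample means taken at a single captime. They also rescore a SAT Competition under several utility functions and find that the ranking changes. Together, these results lead us to ask what an experiment costs when its utility function is still undecided.

Later work on utilitarian algorithm configuration adapts captimes to a known utility function and gives separate lower bounds on captimes and sample sizes (Graham et al., 2023b; Graham and Leyton-Brown, 2024). Graham et al. (2025) examine empirically how conclusions vary over families of utility functions. For a given estimation target, dividing effort between cheap and expensive samples is an old idea. It appears in stratified sampling (Neyman, 1934), multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), and the truncation of discounted trajectories (Poiani et al., 2023). Lotan et al. (2026) allocate censoring times in order to calibrate predictive bounds. The even division in Example 1.1 underlies the universal restart strategy of Luby et al. (1993), where a logarithmic loss is unavoidable. We know of no earlier characterization for arbitrary classes of runtime utilities, or of an experiment that is minimax up to constants for all of them.

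In Section 2 we state the characterization and describe the experiment. In Section 3 we evaluate the bound for single utility functions, for scale families, and for all utility functions at once. In Section 4 we show that the experiment needs both its adaptivity and its knowledge of the confidence level. Optimality always refers to the worst case over runtime distributions, in the model and parameter range of Section 2.

## 2 Estimating Many Expected Utilities from Samples

We identify an algorithm with its runtime distribution $A$ on $[1,\infty]$. That is, we choose a unit of time no longer than the shortest possible run. We write $\delta_t$ for the point mass at $t$.

A *utility function* is a nonincreasing map $u:[1,\infty]\to[0,\infty)$ with $u(\infty)=0$. We set $u(t)=u(1)$ for $0\le t<1$. We do not normalize $u$, because rescaling it lets us demand more or less accuracy for it. A *class* is a nonempty set $\mathcal U$ of utility functions with $\sup_{u\in\mathcal U}u(1)<\infty$. For measurability, we assume that each member is the pointwise limit of a sequence from a fixed countable subclass, as holds in all our examples. For a finite signed measure $\mu$, write

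$$\mu(u)=\int u\,d\mu,\qquad \|\mu\|_{\mathcal U}=\sup_{u\in\mathcal U}|\mu(u)|.$$

The score of $A$ under $u$ is $A(u)$.

A *procedure* has access to runs with independent runtimes $T_1,T_2,\ldots\sim A$. At each step it selects a run $r$ and raises its captime $\kappa_r$, which is initially zero. It learns whether $T_r\le\kappa_r$ and, if so, learns $T_r$. It may randomize, adapt, and resume paused runs. It stops almost surely and reports an estimate for each utility function. It has *budget* $B$ if

$$\mathbb E\sum_r\min(T_r,\kappa_r)\le B\quad\text{for every }A.$$

It is *$\epsilon$-accurate for $\mathcal U$* if, for every $A$, with probability at least $1-\delta$ its estimates for all $u\in\mathcal U$ are within $\epsilon$ of the true scores. Let $\epsilon^*(\mathcal U,B,\delta)$ be the infimum of the achievable $\epsilon$. Throughout,

$$0<\delta\le\tfrac1{20},\qquad \ell=\ln(1/\delta),\qquad H=B/\ell\ge1 .$$

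Two quantities determine $\epsilon^*$. The first measures individual utility functions.

**Definition 2.1.** Let

$$\rho_u(H)=\Big(\frac1H\int_0^Hu(t)^2\,dt\Big)^{1/2},\qquad \rho_{\mathcal U}(H)=\sup_{u\in\mathcal U}\rho_u(H).$$

The second measures how well the class can correlate with random perturbations of a runtime distribution. Perturbations at later times may be larger, since they are more expensive to detect.

**Definition 2.2.** A finite list of weights $a_i>0$ and times $t_i\in[1,\infty)$, with repetitions allowed, is *$B$-admissible* if

$$\sum_i a_i\le1\qquad\text{and}\qquad\sum_{i:\,t_i\le t}a_i^2\le\frac tB\quad\text{for all }t\ge0.$$

With $s_i$ independent uniform signs, let

$$R_B(\mathcal U)=\sup_{B\text{-admissible lists}}\ \mathbb E\,\Big\|\sum_i s_ia_i\delta_{t_i}\Big\|_{\mathcal U}.$$

We now describe the experiment, whose only inputs are $B$ and $\delta$.

**The Two-Round Experiment.** Let $k=\lceil16\ell\rceil$ and $h_j=B/(5k8^j)$. Use the *bands* $I_j=(h_{j+1},h_j]$ for those $j\ge0$ with $h_j\ge1$.

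1. For each band, do $k4^j$ runs at captime $h_j$. Let $\tilde p_j$ be the fraction of these runs that finish in $I_j$. Set $q_j=\tilde p_j/\max(1,\sum_i\tilde p_i)$.
2. For each band, do $n_j=\max(k4^j,\lceil k8^jq_j\rceil)$ fresh runs at captime $h_j$. Retain those that finish in $I_j$.
3. Publish the measure $\hat A$ that puts weight $1/n_j$ on each retained runtime in $I_j$. The estimate for any $u$ is $\hat A(u)$.

**Theorem 2.3.** *There is an absolute constant $C$ such that the following hold for every class $\mathcal U$, every $\delta\le1/20$ and every $B\ge\ell$.*

*(a) Even for procedures designed for $\mathcal U$,*

$$\epsilon^*(\mathcal U,B,\delta)\ge\tfrac1{1100}\big(R_B(\mathcal U)+\rho_{\mathcal U}(H)\big).$$

*(b) The Two-Round Experiment never uses more than $B$ time. For every $A$, with probability at least $1-\delta$,*

$$\|\hat A-A\|_{\mathcal U}\le C\big(R_B(\mathcal U)+\rho_{\mathcal U}(H)\big).$$

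All proofs are in Appendix A. The idea behind (b) is to give each band time in proportion to its probability $p_j$, so that $n_j\approx Bp_j/h_j$. The variance $p_j/n_j$ is then about $h_j/B$, whatever $A$ may be.

The difficulty in (a) is that a procedure can also adapt in this way, and can exploit its knowledge of the class. We measure how much each time $t_i$ contributes to $R_B(\mathcal U)$ and give it a corresponding probability of finishing. The noise is then greatest where the class is most sensitive.

## 3 Instantiating the Bound

The success event in Theorem 2.3(b) depends on the class. We therefore distinguish a guarantee for each utility function separately from a guarantee for many at once.

### 3.1 The Case of a Utility Chosen Independently of the Data

**Corollary 3.1.** *For every utility function $u$,*

$$\epsilon^*(\{u\},B,\delta)=\Theta(\rho_u(H)),$$

*with absolute constants. The Two-Round Experiment attains this error without knowing $u$.*

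**Example 3.2 (Known deadline).** For the step function $u=\mathbf 1_{[0,t]}$ with $1\le t\le H$, the error is of order $\sqrt{t\ell/B}$. This is what each reader in Example 1.1 wanted.

**Example 3.3 (Uncertain deadline).** Let $u(t)=\Pr(\kappa\ge t)$ for a random deadline $\kappa\ge1$. Then $H\rho_u(H)^2=\mathbb E\min(\kappa,\kappa',H)$, where $\kappa'$ is an independent copy of $\kappa$. For the Pareto utility $u(t)=t^{-\alpha}$, with $\alpha$ fixed and $\epsilon$ small, the time needed for error $\epsilon$ is therefore of order

$$\ell\epsilon^{-2}\quad(\alpha>\tfrac12),\qquad \ell\epsilon^{-2}\ln(1/\epsilon)\quad(\alpha=\tfrac12),\qquad \ell\epsilon^{-1/\alpha}\quad(\alpha<\tfrac12).$$

The single-captime bound of Graham et al. (2023a) is of order $\ell\epsilon^{-2-1/\alpha}$.

### 3.2 The Case of Many Utilities at Once

A competition organizer may try many scoring functions after seeing the results. She then wants error bars that hold simultaneously. For a family $\mathcal V$, let

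$$\mathcal V_H=\{u/\rho_u(H):u\in\mathcal V,\ u(1)>0\}.$$

The number $\epsilon^*(\mathcal V_H,B,\delta)$ is the smallest factor by which the individual error bars $\rho_u(H)$ must be multiplied to cover the whole family.

A *scale family* is a set $\{t\mapsto v(t/\kappa):2\le\kappa\le H\}$. Here $v:[0,\infty]\to[0,1]$ is nonincreasing and left-continuous, $v(1/2)>0$, and $v(x)=O(x^{-\alpha})$ for some $\alpha>1/2$. This includes the step, uniform, exponential and log-normal utilities of Graham et al. (2023a). It also includes their Pareto and log-Laplace utilities with exponent above $1/2$.

**Theorem 3.4.** *For all sufficiently large $H$ and all $\delta\le1/20$,*

$$\epsilon^*(\mathcal V_H,B,\delta)=\begin{cases}\Theta\big(1+\sqrt{(\ln\ln H)/\ell}\,\big)&\text{if $\mathcal V$ is a scale family},\\[3pt] \Theta\big(1+\sqrt{(\ln H)/\ell}\,\big)&\text{if $\mathcal V$ consists of all utility functions}.\end{cases}$$

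*In the first case, the constants and the threshold on $H$ depend on $v$. The Two-Round Experiment attains both rates.*

These logarithms are familiar from normalized random walks (Darling and Erdős, 1956) and from the statistical dimension of the monotone cone (Amelunxen et al., 2014). The theorem shows that no way of scheduling runs can avoid them.

## 4 The Effect of Restricting the Experiment

Our experiment revises its plan once, and it takes $\delta$ as an input. Could we do without either feature? Call a procedure *nonadaptive* if its list of captimes is chosen, possibly at random, before any run starts.

**Theorem 4.1.** *Let $L=1+\lfloor\log_2\sqrt H\rfloor$. For every nonadaptive procedure with budget $B$, there is a step utility $u$ for which $\epsilon$-accuracy requires*

$$\epsilon\ge\tfrac1{16}\sqrt L\,\rho_u(H).$$

*Conversely, one nonadaptive procedure with budget $B$ is $O(\sqrt L\,\rho_u(H))$-accurate for each utility function $u$.*

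Thus the loss suggested by Example 1.1 is real for a fixed plan. One revision of the plan removes it, and further revisions gain at most a constant factor in worst-case error.

**Theorem 4.2.** *Let $B\ge256$ and $L=1+\lfloor\log_2\sqrt B\rfloor$. Consider any adaptive procedure with budget $B$ that chooses its runs without knowing $u$ or $\delta$. Its estimates may depend on both. There are a step utility $u$ and a $\delta\le1/20$, with $H\ge1$, for which $\epsilon$-accuracy requires*

$$\epsilon\ge\tfrac19\sqrt L\,\rho_u(H).$$

The $\delta$ in this construction is very small, at most $\exp(-5\sqrt B/L)$. Devroye et al. (2016) found an analogous need to know the confidence level in heavy-tailed mean estimation.

## 5 Conclusion

We have characterized the minimax error of estimating any bounded class of runtime utilities from capped runs, and shown that one experiment attains it up to a constant factor. Preferences determine how runtimes should be scored, but in this worst-case sense we can collect the runtimes without knowing them.

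The constant factor is a factor in error. For very slowly decaying utilities, it can correspond to more than a constant factor in time. A procedure that knows $u$ may also do better on particular runtime distributions. Finally, our model charges only for runtime and assumes an unlimited supply of instances.

## References

- Amelunxen, D., Lotz, M., McCoy, M., and Tropp, J. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
- Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- Darling, D. and Erdős, P. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 1956.
- Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.
- Giles, M. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- Giné, E. and Zinn, J. Gaussian characterization of uniform Donsker classes of functions. *Annals of Probability*, 1991.
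- Graham, D. and Leyton-Brown, K. Utilitarian algorithm configuration for infinite parameter spaces. arXiv:2405.18246, 2024.
- Graham, D., Leyton-Brown, K., and Roughgarden, T. Formalizing preferences over runtime distributions. *ICML*, 2023a.
- Graham, D., Leyton-Brown, K., and Roughgarden, T. Utilitarian algorithm configuration. *NeurIPS*, 2023b.
- Graham, D., Rojas Velez, E., and Leyton-Brown, K. Practical, utilitarian algorithm configuration. arXiv:2510.14683, 2025.
- Klein, T. and Rio, E. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 2005.
- Latała, R. and Oleszkiewicz, K. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 1994.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Lotan, R. M., Feldman, S., and Romano, Y. How efficient is your agent? Online predictive bounds under budget constraints. arXiv:2611.11279, 2026.
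- Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
- Neyman, J. On the two different aspects of the representative method. *J. Royal Statistical Society*, 1934.
- Poiani, R., Metelli, A. M., and Restelli, M. Truncating trajectories in Monte Carlo reinforcement learning. *ICML*, 2023.
- Rhee, C.-H. and Glynn, P. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

## A Proofs of Theorems

We drop the subscript from $\|\cdot\|_{\mathcal U}$. Directly from the definition,

$$u(h)\le\rho_u(h),\qquad \rho_u(h')\le\sqrt{h/h'}\,\rho_u(h)\quad\text{for }0<h'\le h. \tag{1}$$

Besides the usual Chernoff, Hoeffding and Berry–Esseen bounds, we use three published results.

**Talagrand's inequality** (Klein and Rio, 2005). Let $Z=\sup_u|\sum_r(Y_{r,u}-\mathbb EY_{r,u})|$, where $u$ ranges over a countable set and the finitely many families $(Y_{r,u})_u$ are independent. Suppose $Y_{r,u}\in[0,b]$ and $\sum_r\operatorname{Var}Y_{r,u}\le\sigma^2$ for all $u$. Then with probability at least $1-e^{-x}$,

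$$Z\le2\,\mathbb EZ+C_0(\sigma\sqrt x+bx),$$

where $C_0$ is absolute.

**Kahane's inequality** (Latała and Oleszkiewicz, 1994). For fixed vectors $x_i$, independent uniform signs $s_i$ and any seminorm,

$$\Big(\mathbb E\Big\|\sum_i s_ix_i\Big\|^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big\|\sum_i s_ix_i\Big\|.$$

**The Bretagnolle–Huber inequality** (Lattimore and Szepesvári, 2020, Theorem 14.2). For probability measures $P,Q$ and any event $E$,

$$P(E^c)+Q(E)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$

If two scores differ by more than $2\epsilon$, an $\epsilon$-accurate procedure distinguishes the two runtime distributions with both error probabilities at most $\delta$. The two laws of any record that determines its output must then satisfy

$$\mathrm{KL}\ge\ell-\ln4\ge\ell/2. \tag{2}$$

### A.1 Theorem 2.3(a): The Lower Bound

We use a hypercube of distributions in the manner of Assouad (1983). The result follows from the next three lemmas.

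Fix times $t_1,\ldots,t_n\ge1$, probabilities $c_i>0$ with $\sum_i c_i\le1/2$, and biases $\theta_i\in[0,1/4]$. For $s\in\{-1,1\}^n$, define $A_s$ as follows.

- A run has type $i$ with probability $c_i$, and type $0$ with the remaining probability $c_0\ge1/2$.
- A run of type $0$ never finishes.
- A run of type $i\ge1$ tosses a coin $z\in\{-1,1\}$ with mean $\theta_is_i$. It finishes at $t_i$ if $z=1$, and otherwise never finishes.

Type $i$ thus contributes mass $c_i(1+\theta_is_i)/2$ at $t_i$.

A run of type $i\ge1$ becomes *exposed* when its captime reaches $t_i$. The *record* consists of the procedure's random seed, its actions, and the type and coin of each exposed run. It determines everything the procedure sees. Let $N_i$ be the final number of exposed runs of type $i$, and let

$$M(t)=\#\{r:\min(T_r,\kappa_r)\ge t\}.$$

The total time used is $\int_0^\infty M(t)\,dt$.

**Lemma A.1.** *Every procedure with a finite budget satisfies the following.*

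*(i) Under each $A_s$, we have $\mathbb EN_i\le2c_i\,\mathbb EM(t_i)$.*

*(ii) If $s$ is uniformly random, its coordinates are independent given the record. Their conditional means $\mu_i$ satisfy $\mathbb E\mu_i^2\le\theta_i^2\,\mathbb EN_i$.*

*(iii) Suppose $\sum_i c_i\theta_i^2\,\mathbb EM(t_i)<\ell/12$ under $A_{(1,\ldots,1)}$. If the procedure is $\epsilon$-accurate for $\{u\}$, then $2\epsilon\ge\sum_i c_i\theta_iu(t_i)$.*

*Proof.* (i) Fix a run $r$, the seed, and the types and coins of all other runs. Until $\kappa_r$ is first raised to at least $t_i$, the procedure sees the same observations whether $r$ has type $i$ or type $0$. So it makes this raise in both cases or in neither. Hence

$$\Pr(r\text{ has type }i,\ \kappa_r\ge t_i)=\frac{c_i}{c_0}\Pr(r\text{ has type }0,\ \kappa_r\ge t_i)\le2c_i\Pr\big(\min(T_r,\kappa_r)\ge t_i\big).$$

Now sum over $r$.

(ii) Given the record so far, the probability that the next step exposes a given type does not depend on $s$. As a function of $s$, the likelihood of the record is therefore proportional to the product of the factors $1+\theta_is_iz$ over exposed runs. This proves conditional independence.

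The running conditional mean of $s_i$ is a bounded martingale that starts at $0$ and changes only when a run of type $i$ is exposed. If its value is then $\mu$, the coin equals $z$ with probability $(1+\mu\theta_iz)/2$, and the new value is $(\mu+\theta_iz)/(1+\mu\theta_iz)$. The increment has second moment

$$\frac{\theta_i^2(1-\mu^2)^2}{1-\mu^2\theta_i^2}\le\theta_i^2 .$$

Summing over steps and using bounded convergence gives the claim.

(iii) Compare the records under $s=(1,\ldots,1)$ and $s=(-1,\ldots,-1)$. By the chain rule and (i), their divergence is

$$\sum_i\mathbb EN_i\,\theta_i\ln\frac{1+\theta_i}{1-\theta_i}\le3\sum_i\theta_i^2\,\mathbb EN_i\le6\sum_i c_i\theta_i^2\,\mathbb EM(t_i)<\frac\ell2 .$$

The two scores differ by $\sum_i c_i\theta_iu(t_i)$, so (2) gives the claim. ∎

Each of the next two lemmas chooses weights $a_i>0$ with $\sum_i a_i\le1$ and a probability vector $\pi$, and then sets

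$$c_i=\frac{\pi_i+a_i}4,\qquad\theta_i=\frac{a_i}{16c_i}. \tag{3}$$

These choices satisfy $\sum_i c_i\le1/2$ and $\theta_i\le1/4$.

**Lemma A.2.** *If a procedure with budget $B$ is $\epsilon$-accurate for $\mathcal U$, then $\epsilon\ge R_B(\mathcal U)/1000$.*

*Proof.* Fix a $B$-admissible list. For $x\in\mathbb R^n$, define

$$\Phi(x)=\mathbb E\Big\|\sum_i s_ix_ia_i\delta_{t_i}\Big\|,\qquad R=\Phi(\mathbf 1).$$

We may assume $R>0$. Since $\Phi$ is a seminorm, there is a vector $y$ with $\langle y,\mathbf 1\rangle=R$ and $\langle y,x\rangle\le\Phi(x)$ for all $x$. Changing the sign of the $i$th coordinate of $\mathbf 1$ leaves $\Phi$ unchanged, so $R-2y_i\le R$ and $y_i\ge0$. Thus $\pi=y/R$ is a probability vector, and

$$\Phi(x)\ge R\sum_i\pi_ix_i\quad\text{for all }x. \tag{4}$$

Use this $\pi$ in (3), and draw $s$ uniformly. Admissibility and the budget give

$$\sum_i a_i^2\,\mathbb EM(t_i)=\mathbb E\sum_r\ \sum_{i:\,t_i\le\min(T_r,\kappa_r)}a_i^2\le\frac1B\,\mathbb E\sum_r\min(T_r,\kappa_r)\le1 .$$

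By Lemma A.1 and $\pi_i\le4c_i$,

$$\sum_i\pi_i\,\mathbb E\mu_i^2\le\sum_i\frac{\pi_ia_i^2}{128c_i}\,\mathbb EM(t_i)\le\frac1{32}. \tag{5}$$

Draw $s'$ from the conditional law of $s$ given the record, conditionally independently of $s$. Let

$$D=\Big\|\sum_i(s_i-s_i')a_i\delta_{t_i}\Big\|=32\,\|A_s-A_{s'}\|.$$

Given the record, the differences $s_i-s_i'$ are independent and symmetric, with mean absolute values $1-\mu_i^2$. Their signs can therefore be replaced by independent uniform signs. By (4) and (5),

$$\mathbb ED=\mathbb E\,\Phi\big(|s_1-s_1'|,\ldots,|s_n-s_n'|\big)\ge R\sum_i\pi_i(1-\mathbb E\mu_i^2)\ge\frac{31}{32}R .$$

On the other hand, $s'$ and the record have the same joint law as $s$ and the record. With probability at least $1-2\delta$, the reported estimates are therefore within $\epsilon$ of the scores of both $A_s$ and $A_{s'}$. In that case $D\le64\epsilon$.

Both $s$ and $s'$ are uniform, so Kahane's inequality gives $(\mathbb ED^2)^{1/2}\le2\sqrt2R$. By Cauchy–Schwarz,

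$$\mathbb ED\le64\epsilon+\sqrt{2\delta}\cdot2\sqrt2R\le64\epsilon+0.9R .$$

Hence $\epsilon\ge R/1000$. Take the supremum over admissible lists. ∎

**Lemma A.3.** *If a procedure with budget $B$ is $\epsilon$-accurate for $\{u\}$, then $\epsilon\ge\rho_u(H)/46$.*

*Proof.* We may assume $u(1)>0$. Take $t_i=i$ for the integers $1\le i\le H$ with $u(i)>0$, and let $Q=\sum_i u(i)^2$. Monotonicity gives $H\rho_u(H)^2\le u(1)^2+Q\le2Q$. In (3), use

$$a_i=\frac{u(i)}{\sqrt{QH}},\qquad\pi_i=\frac{u(i)^2}Q .$$

Cauchy–Schwarz gives $\sum_i a_i\le1$. Moreover, $c_i\theta_i^2\le a_i^2/(64\pi_i)=1/(64H)$ and $\sum_i\mathbb EM(i)\le B$. The sum in the hypothesis of Lemma A.1(iii) is thus at most $\ell/64$, and

$$2\epsilon\ge\frac1{16}\sum_i a_iu(i)=\frac1{16}\sqrt{\frac QH}\ge\frac{\rho_u(H)}{16\sqrt2}.\qquad∎$$

Together, Lemmas A.2 and A.3 give $R_B(\mathcal U)+\rho_{\mathcal U}(H)\le1046\,\epsilon$, which proves Theorem 2.3(a).

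### A.2 Theorem 2.3(b): The Upper Bound

The first round takes time at most $\sum_j k4^jh_j\le2B/5$. Since $n_j\le k4^j+k8^jq_j$ and $\sum_jq_j\le1$, the second takes at most $3B/5$. This proves the time bound.

Let $p_j=A(I_j)$. We first show that the pilot asks for enough runs.

**Lemma A.4.** *With probability at least $1-\delta/2$, every band satisfies*

$$n_j\ge\max\big(k4^j,\ k8^jp_j/4\big). \tag{6}$$

*Proof.* If $p_j\le2^{-j}$, then (6) always holds. Otherwise, the Chernoff bound gives

$$\Pr(\tilde p_j<p_j/2)\le e^{-k2^j/8}\le\delta^{2^{j+1}} .$$

Also, $k\sum_j\tilde p_j$ is a sum of independent $[0,1]$-valued variables and has mean at most $k$. So $\Pr(\sum_j\tilde p_j>2)\le e^{-k/3}\le\delta^5$. These probabilities sum to less than $\delta/2$. Outside the corresponding events, $q_j\ge p_j/4$ whenever $p_j>2^{-j}$. ∎

**Lemma A.5.** *Fix any numbers $n_j$ satisfying (6). With probability at least $1-\delta/2$, the second round gives $\|\hat A-A\|\le C(R_B(\mathcal U)+\rho_{\mathcal U}(H))$. This holds even without the assumption $H\ge1$.*

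*Proof.* Let $A'$ be the restriction of $A$ to $[1,h_0]$, which the bands cover. Then $\mathbb E\hat A=A'$. Let $\rho=\rho_{\mathcal U}(h_0)$. By (1) and $H/h_0=5k/\ell\le100$,

$$\|A-A'\|\le\sup_u u(h_0)\le\rho\le10\rho_{\mathcal U}(H). \tag{7}$$

If $h_0<1$, then $\hat A=A'=0$ and we are done. Otherwise, it remains to bound $Z=\|\hat A-A'\|$.

*Expectation.* We symmetrize and condition on the sample, as in Giné and Zinn (1991). Let $(a_i,t_i)$ list the weights and runtimes of the retained runs. Symmetrization gives

$$\mathbb EZ\le2\,\mathbb E\Big\|\sum_i s_ia_i\delta_{t_i}\Big\|.$$

Let $X_j$ be the number of retained runs in band $j$, and put

$$S=\sum_j\frac{X_j}{n_j},\qquad V_j=\frac{BX_j}{h_jn_j^2}=\frac{5k8^jX_j}{n_j^2},\qquad V=\max_jV_j .$$

Then $\sum_i a_i=S$. A retained runtime that is at most $t$ lies in a band with $h_j<8t$, so

$$\sum_{i:\,t_i\le t}a_i^2\le\frac VB\sum_{j:\,h_j<8t}h_j\le\frac{10Vt}B .$$

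If the list is nonempty, dividing its weights by $S+\sqrt{10V}$ makes it admissible. Hence

$$\mathbb EZ\le2R_B(\mathcal U)\,\mathbb E\big[S+\sqrt{10V}\big].$$

We have $\mathbb ES\le1$. Since $X_j$ is binomial with parameters $n_j$ and $p_j$, (6) gives $\mathbb EV_j\le20$ and

$$\sqrt{\operatorname{Var}V_j}\le5\sqrt{\frac{k8^jp_j}{n_j}}\cdot\frac{\sqrt{k8^j}}{n_j}\le\frac{10}{\sqrt k}\,2^{-j/2}.$$

As $k\ge48$, it follows that $\mathbb EV\le20+\sum_j\sqrt{\operatorname{Var}V_j}\le25$. By Jensen's inequality, $\mathbb EZ\le34R_B(\mathcal U)$.

*Concentration.* The interval $(h_{j+2},h_{j+1}]$ has length $\frac7{64}h_08^{-j}$, and $u\ge u(h_{j+1})$ on it. So for every $u\in\mathcal U$,

$$\sum_j8^{-j}u(h_{j+1})^2\le10\rho^2 .$$

A run made for band $j$ contributes $u(T)\mathbf 1\{T\in I_j\}/n_j$ to $\hat A(u)$. By (6), each contribution is at most $u(h_{j+1})/(k4^j)\le4\rho/k$. Their variances sum to at most

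$$\sum_j\frac{u(h_{j+1})^2p_j}{n_j}\le\frac{40\rho^2}k .$$

Talagrand's inequality with $x=\ln(2/\delta)\le k$ now gives $Z\le68R_B(\mathcal U)+11C_0\rho$ with probability at least $1-\delta/2$. Combine this with (7). ∎

Conditioning on the first round and applying Lemmas A.4 and A.5 proves Theorem 2.3(b).

### A.3 Corollary 3.1

By Theorem 2.3, it suffices to show that

$$R_B(\{u\})\le2\rho_u(B/\ell). \tag{8}$$

We prove this for all $B>0$. In an admissible list, the times above $H$ contribute at most $u(H)\le\rho_u(H)$.

For $y>0$, the set $\{t\in[0,H]:u(t)^2>y\}$ is empty or an interval starting at $0$. The squared weights of the times in it therefore sum to at most its length divided by $B$. Integrating over $y$ gives

$$\mathbb E\Big(\sum_{t_i\le H}s_ia_iu(t_i)\Big)^2=\sum_{t_i\le H}a_i^2u(t_i)^2\le\frac1B\int_0^Hu^2\le\rho_u(H)^2 .$$

This proves (8). ∎

### A.4 Theorem 3.4

Let $\gamma=\ln\ln H$ for a scale family and $\gamma=\ln H$ for the family of all utility functions. Since $\rho_{\mathcal V_H}(H)=1$, it suffices by Theorem 2.3 to prove

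$$\Omega\big(\sqrt{\gamma/\ell}\big)\le R_B(\mathcal V_H)\le1+O\big(\sqrt{\gamma/\ell}\big).$$

For the member $u_\kappa$ of a scale family with parameter $\kappa$, monotonicity gives

$$\tfrac12v(\tfrac12)^2\kappa\le H\rho_{u_\kappa}(H)^2\le\kappa\int_0^\infty v^2<\infty. \tag{9}$$

**Upper bounds.** Sort an admissible list by time. Divide its times up to $H$ into blocks $[2^j,2^{j+1})$, for $0\le j\le\log_2H$. Let $\xi_j$ be $\sqrt{B/2^{j+1}}$ times the largest absolute partial sum of the terms $s_ia_i$ within block $j$. Admissibility and the maximal form of Hoeffding's inequality give $\Pr(\xi_j\ge x)\le2e^{-x^2/2}$. Consequently,

$$\mathbb E\xi_j^2\le4,\qquad\mathbb E\max_j\xi_j=O(\sqrt{\ln\ln H}).$$

By summation by parts, block $j$ contributes at most $u(2^j)\sqrt{2^{j+1}/B}\,\xi_j$ to $|\sum_i s_ia_iu(t_i)|$. The times above $H$ contribute at most $\rho_u(H)$. Thus

$$\frac{|\sum_i s_ia_iu(t_i)|}{\rho_u(H)}\le1+\sqrt{\frac2\ell}\sum_jw_j\xi_j,\qquad w_j=\frac{2^{j/2}u(2^j)}{\sqrt H\,\rho_u(H)} .$$

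Integrating $u^2$ over the intervals $(2^{j-1},2^j]$ shows that $\sum_jw_j^2\le2$. So $\sum_jw_j\xi_j\le(2\sum_j\xi_j^2)^{1/2}$ for every $u$, and this bound has expectation $O(\sqrt{\ln H})$.

For a scale family, (9) gives $w_j=O\big((2^j/\kappa)^{1/2}v(2^j/\kappa)\big)$. Because $v\le1$ and $\alpha>1/2$, these terms are dominated by geometric series on both sides of $\kappa$. Hence $\sum_jw_j=O(1)$ uniformly in $\kappa$, and $\sum_jw_j\xi_j=O(\max_j\xi_j)$.

**Lower bound for all utility functions.** Take the $n=1+\lfloor\log_{16}H\rfloor$ times $t_j=16^j\le H$, with weights $a_j=\frac12\sqrt{t_j/B}$. Summing geometric series shows that this list is admissible. Given the signs, let $P=\{j:s_j=1\}$ and define

$$u(t)=\max\{4^{-j}:j\in P,\ t_j\ge t\},$$

where an empty maximum is $0$. Then $H\rho_u(H)^2\le\sum_{j\in P}16^{-j}t_j=|P|$.

For $i\in P$ we have $\sqrt{t_i}\,u(t_i)=1$. For $i\notin P$ this quantity is $4^{i-j}$, where $j$ is the next element of $P$, or is $0$ if there is none. The latter values sum to at most $|P|/3$. So for nonempty $P$,

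$$\frac{\sum_i s_ia_iu(t_i)}{\rho_u(H)}\ge\frac{|P|}{3\sqrt B}\sqrt{\frac H{|P|}}=\frac13\sqrt{\frac{|P|}\ell}.$$

Since $\mathbb E\sqrt{|P|}\ge\mathbb E|P|/\sqrt n=\sqrt n/2$, we obtain $R_B(\mathcal V_H)\ge\frac16\sqrt{n/\ell}$.

**Lower bound for a scale family.** Since $\alpha>1/2$, we can fix $\beta\ge4$, depending only on $v$, such that

$$\sum_{d\in\mathbb Z\setminus\{0\}}\beta^{d/2}v(\beta^d/2)\le\tfrac12v(\tfrac12). \tag{10}$$

Take the $n=\Theta(\ln H)$ times $\tau_j=\beta^j\le\sqrt H$, with $j\ge0$. List each of them $m=\lfloor\sqrt H\rfloor$ times, with weight $\frac12\sqrt{\tau_j/(mB)}$. The weights sum to at most $\sqrt{H/B}\le1$. The squared weights up to time $t$ sum to at most $t/(3B)$. So the list is admissible.

Let $g_j$ be the sum of the $m$ signs at $\tau_j$, divided by $\sqrt m$. Choose $j$ to maximize $|g_j|$, and take $\kappa=2\tau_j$, which lies in $[2,H]$ for large $H$. By (10), the signed sum for $u_\kappa$ has absolute value

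$$\frac12\sqrt{\frac{\tau_j}B}\,\Big|\sum_i g_i\beta^{(i-j)/2}v(\beta^{i-j}/2)\Big|\ge\frac{v(1/2)}4\sqrt{\frac{\tau_j}B}\,\max_i|g_i| .$$

Dividing by $\rho_{u_\kappa}(H)$ and using (9) gives $R_B(\mathcal V_H)=\Omega(\mathbb E\max_i|g_i|/\sqrt\ell)$.

By the Berry–Esseen theorem, for large $H$,

$$\Pr\big(|g_i|\ge\sqrt{\ln n}\big)\ge\Omega\big(1/\sqrt{n\ln n}\big)-O(1/\sqrt m)\ge1/n .$$

The $g_i$ are independent, so $\mathbb E\max_i|g_i|\ge(1-1/e)\sqrt{\ln n}=\Omega(\sqrt{\ln\ln H})$. ∎

### A.5 Theorems 4.1 and 4.2

Both lower bounds find a time scale that the procedure neglects. Let $\nu(t)=\mathbb EM(t)$ when $A=\delta_\infty$. This function is nonincreasing and has integral at most $B$, so $\sum_{j=0}^{L-1}2^{j-1}\nu(2^j)\le B$. Hence some $t\in\{1,2,4,\ldots,2^{L-1}\}$ satisfies

$$\nu(t)\le\frac{2B}{Lt}. \tag{11}$$

In both lower bounds we take $u=\mathbf 1_{[0,t]}$ for this $t$. We also use the inequality $1+\lfloor\log_2x\rfloor\le x$ for $x\ge1$.

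*Proof of Theorem 4.1.* The captimes do not depend on $A$, so $\mathbb EM(t)\le\nu(t)$ for every $A$. Apply Lemma A.1 with one type, taking

$$t_1=t,\qquad c_1=\tfrac12,\qquad\theta_1=\tfrac14\sqrt{Lt/H}.$$

Since $L\le\sqrt H$ and $t\le\sqrt H$, we have $\theta_1\le1/4$. By (11), $c_1\theta_1^2\,\mathbb EM(t)\le\ell/16$. Lemma A.1(iii) gives

$$\epsilon\ge\theta_1/4=\tfrac1{16}\sqrt L\,\rho_u(H).$$

For the converse, define the bands using budget $B/L$, omit the first round, and set $n_j=k8^j$. There are at most $1+\lfloor\log_8H\rfloor\le L$ bands, and each takes time at most $B/(5L)$. Condition (6) holds for every $A$. For each utility function $u$, Lemma A.5, (8) and (1) bound the error by $O(\rho_u(H/L))=O(\sqrt L\,\rho_u(H))$. ∎

*Proof of Theorem 4.2.* The function $\nu$ does not depend on $\delta$, so we may choose $\delta$ after $t$. Set $\ell=5B/(Lt)$. Since $Lt\le B$, we have $\ell\ge5$ and so $\delta<1/20$. Since $L\ge5$, we have $H=Lt/5\ge t\ge1$ and $\rho_u(H)=\sqrt{5/L}$.

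Compare $\delta_\infty$ with $\frac12\delta_t+\frac12\delta_\infty$, whose scores differ by $1/2$. For a fixed seed, the observations under the first distribution are deterministic. The same observations occur under the second with probability $2^{-M(t)}$. The divergence from the first law to the second is therefore

$$\nu(t)\ln2\le\tfrac25\,\ell\ln2<\ell/2 .$$

By (2), $\epsilon\ge1/4=\sqrt{L/80}\,\rho_u(H)\ge\frac19\sqrt L\,\rho_u(H)$. ∎
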